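\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bR}{\mathbb{R}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}

\title{\LARGE \bf A Costate Proof of the Fixed-Input Regret Bound\\ in Online Non-Stochastic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online non-stochastic control, a learner steers a linear system whose convex costs and disturbances are chosen by an adversary. Hebbar and Langbort showed that projected gradient descent over the steady states has $\cO(\sqrt{T})$ regret against the best fixed input. Their proof, like later reductions to online learning with switching costs, estimates how far the state lags behind a slowly moving target. We give a proof that bounds neither the lag nor the speed of the target. One summation by parts against the costate removes the dynamics exactly, and the textbook analysis of gradient descent does the rest. Their theorems with and without disturbances then follow from a single inequality, with the same algorithm, step size and constants.
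\end{abstract}

\section{INTRODUCTION}
Regret bounds in \emph{online control} usually take more work than those in \emph{online learning}, because each input affects every later cost. In this paper we show that, for the fixed-input benchmark of Hebbar and Langbort \cite{HL}, this extra work comes down to one identity and one geometric series. We first prove that their controller obeys the familiar regret inequality of online gradient descent (OGD), with a costate added to each gradient. We then read off both of their regret theorems.

The system to be controlled is
\begin{equation} \label{eq:sys}
x_{t+1} = A x_t + B u_t + w_t, \quad t \geq 1,
\end{equation}
and the learner pays $\sum_{t=1}^T f_t(x_t)$. The convex cost $f_t$ and the disturbance $w_t$ are still unknown when $u_t$ is chosen. Performance is therefore measured by \emph{regret}, the excess cost over a benchmark selected in hindsight.

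\paragraph{Background} Agarwal et al. \cite{ABHKS} introduced this problem with linear feedback controllers as the benchmark. Hebbar and Langbort \cite{HL} proposed the best constant input instead. Their controller moves a target steady state by OGD \cite{Zin} and applies the input that would hold the system at that target. Their analysis adds the regret of the targets to the cost of tracking them, and bounds the latter by unrolling the dynamics. A sequel \cite{HHAL} follows the same plan for a different algorithm and a richer benchmark.

The closest later argument is that of Xu \cite[Sec.~3]{Xu}, who reduces online control to online learning with switching costs. There, the disturbances cancel in a one-step recursion for the tracking error, and a \emph{recovery norm} charges the accumulated error to the movement of the reference. The reduction is formulated for full-information feedback, but it adapts readily to the controller of \cite{HL}. This adaptation is the simplest route to the theorems of \cite{HL} that we know from earlier work, so we compare our proof with it as well as with the original. We use the same kind of one-step recursion, but never estimate its solution.

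\paragraph{Other Relevant Literature} Paying for memory through the movement of the iterates is also the approach of \cite{AHM,KDK}. Foster and Simchowitz \cite{FS} avoid movement costs for known quadratic costs by working with advantage functions, and our identity is in a similar spirit. The tools we combine are classical. The costate, or adjoint state, comes from optimal control \cite{BH}. Our treatment of the projection is the usual one for mirror descent \cite{BT}. Letting its quadratic term absorb an additional vector is the mechanism behind optimistic online learning \cite{RS,JGS}. Our contribution is the observation that, together, these tools make the tracking analysis unnecessary.

\paragraph{Roadmap} Section \ref{sec:setup} fixes the assumptions and the benchmarks. Section \ref{sec:alg} states the algorithm and the two theorems, and Section \ref{sec:compare} compares our argument with the earlier ones. Appendix \ref{app:input} treats input-dependent costs. The complete proof of the two theorems is in Appendices \ref{app:lemma} and \ref{app:thms}, and it uses no result from \cite{HL}.

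\section{Problem Setup} \label{sec:setup}
In \eqref{eq:sys}, we have $x_t \in \bR^N$, $u_t \in \cU \subset \bR^M$ and $w_t \in \cW \subset \bR^N$. After choosing $u_t$, the learner pays $f_t(x_t)$ and is told $\delta_t \triangleq \nabla f_t(x_t)$, where $f_t$ is convex and differentiable. All our bounds hold for each realized sequence of costs and disturbances, so the adversary may be adaptive. We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces.

\subsection{Assumptions}
We work under the hypotheses of \cite{HL}.

\begin{assum}[Strong Stability] \label{ass:stab}
For some $\kappa>0$ and $\gamma \in (0,1]$, we can write $A = HJH^{-1}$ with $\|J\| \leq 1-\gamma$ and $\|H\|\|H^{-1}\| \leq \kappa$.
\end{assum}

Thus $\kappa \geq 1$, $\|A^k\| \leq \kappa(1-\gamma)^k$ for $k \geq 0$, and $I-A$ is invertible.

\begin{assum} \label{ass:sets}
Both $\cU$ and $\cW$ are nonempty and bounded, and $B\cU$ is closed and convex.
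\end{assum}

The conditions on $\|H\|\|H^{-1}\|$ and on $B\cU$ are implicit in \cite{HL}, where they are needed to bound $\|A^k\|$ and to define the projection. As in the proofs there, $D$ denotes a bound on the norms of the states and of the steady states $(I-A)^{-1}Bu$, $u \in \cU$.\footnote{It is enough that $D$ bounds all admissible trajectories from $x_1$. About steady states $z,z'$ we use only that $\|z-z'\| \leq 2D$ and, in the undisturbed case, that $\|z\| \leq D$. Both follow by holding the corresponding inputs constant, under common disturbances, and letting $t \to \infty$.}

\begin{assum}[Bounded Gradients] \label{ass:grad}
For every $t$, $\|\nabla f_t(x)\| \leq LD$ whenever $\|x\| \leq D$.
\end{assum}

\subsection{Notion of Regret}
\begin{defn}[Steady State Manifold]
\[ \cX \triangleq \{(I-A)^{-1}Bu \;|\; u \in \cU\}. \]
\end{defn}

This set is closed and convex, and $\Pi_\cX$ denotes the Euclidean projection onto it. The \emph{steady-state regret} and the \emph{constant input regret} are
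\begin{align*}
\cR_x(T) &\triangleq \sum_{t=1}^T f_t(x_t) - \inf_{z \in \cX} \sum_{t=1}^T f_t(z), \\
\cR_u(T) &\triangleq \sum_{t=1}^T f_t(x_t) - \inf_{u \in \cU} \sum_{t=1}^T f_t(x_t^u),
\end{align*}
where $x^u_{t+1} = Ax^u_t + Bu + w_t$. The natural initial state is $x_1^u = x_1$, but we allow any $x_1^u$ with $\|x_1^u\| \leq D$.

When there are no disturbances, a steady state is itself a constant-input trajectory, namely one that starts at its equilibrium. A bound against constant inputs with arbitrary initial states therefore covers both notions of regret.

\section{Learning Algorithm and Regret Bounds} \label{sec:alg}
\subsection{System without disturbance}
Algorithm \ref{alg:main} is the controller of \cite{HL}. We run its loop up to $T$ rather than $T-1$, which defines $z_{T+1}$ and $x_{T+1}$ and changes none of $x_1,\dots,x_T$.

\begin{algorithm}[H]
\caption{Gradient descent on the target state \cite{HL}}
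\label{alg:main}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\REQUIRE Step size $\eta>0$, first target $z_1 \in \cX$
\FOR{$t = 1,\dots,T$}
\STATE Apply some $u_t \in \cU$ with $Bu_t = (I-A)z_t$ \label{lin:input}
\STATE Receive $\delta_t = \nabla f_t(x_t)$
\STATE Set $z_{t+1} = \Pi_\cX(z_t - \eta\delta_t)$ \label{lin:proj}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our first statement is Theorem 6 of \cite{HL}.

\begin{thm} \label{thm:x}
If $w_t = 0$ for all $t$ and $\eta = \frac{2\gamma}{L\sqrt{T(1+4\kappa^2)}}$, then Algorithm \ref{alg:main} satisfies
\[ \cR_x(T) \leq \frac{2LD^2}{\gamma}\Big(\sqrt{T(1+4\kappa^2)} + \kappa\Big). \]
\end{thm}

\begin{proof}(Sketch)
Define the \emph{costate} by running the gradients backward through the system:
\begin{equation} \label{eq:costate}
p_{T+1} = 0, \qquad p_t = \delta_t + A^\intercal p_{t+1}.
\end{equation}
The usual analysis of OGD contains the term $\delta_t^\intercal(z_t - z_{t+1})$. Summation by parts shows that, apart from one boundary term, the dynamics only change this to $(\delta_t + p_{t+1})^\intercal(z_t - z_{t+1})$. The usual bound therefore holds with $\|\delta_t + p_{t+1}\|^2$ in place of $\|\delta_t\|^2$, and stability gives $\|p_t\| \leq \kappa LD/\gamma$. Appendix \ref{app:proofs} contains every step.
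\end{proof}

The costate depends on future gradients. This is harmless, since it appears only in the analysis.

The form of the bound has a simple explanation. The gradient of the \emph{total} cost with respect to $z_t$, the other targets being fixed, is
\[ \ell_t = (I-A)^\intercal p_{t+1} = \delta_t + p_{t+1} - p_t. \]
With $m_t = -p_t$, Line \ref{lin:proj} reads
\[ z_{t+1} = \Pi_\cX\big(z_t - \eta(\ell_t + m_{t+1} - m_t)\big). \]
In hindsight, then, the controller has been running optimistic OGD \cite{JGS} on the memoryless linear losses $\ell_t$ with hints $m_t$. The error of the hint is $\ell_t - m_t = \delta_t + p_{t+1}$.

\subsection{System with disturbance}
The learner and the benchmark are subject to the same disturbances, and our proof involves only the difference of their states. It therefore also gives Theorem 8 of \cite{HL}.

\begin{thm} \label{thm:u}
For any disturbances in $\cW$, Algorithm \ref{alg:main} with the step size of Theorem \ref{thm:x} satisfies
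\[ \cR_u(T) \leq \frac{2LD^2}{\gamma}\Big(\sqrt{T(1+4\kappa^2)} + 2\kappa\Big). \]
If $x_1^u = x_1$, the term $2\kappa$ can be replaced by $\kappa$.
\end{thm}

In \cite{HL}, this result is worded for the algorithm run on the nominal state $\bar x_t = x_t - x_t^d$ with costs $g_t = f_t(\cdot + x_t^d)$, where $x_t^d$ is the response to the disturbances alone. Since $\nabla g_t(\bar x_t) = \delta_t$, the two wordings describe the same inputs.

\section{Connection to Hebbar and Langbort and to Xu} \label{sec:compare}
\subsection{Comparison of Proofs}
The proof in \cite{HL} expands the state over all past inputs and expands the target in a Neumann series. It bounds $\|z_{t+\tau} - z_t\|$ by induction on $\tau$, sums an arithmetico-geometric series to control the tracking error, and adds the OGD bound. Disturbances then require a superposition argument and a further lemma relating $\cR_u$ to $\cR_x$. Of these steps, we keep only the OGD calculation.

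The adaptation of \cite{Xu} starts from the recursion $e_{t+1} = Ae_t + v_t$, where $e_t$ is the tracking error and $v_t$ is the step of the target, both defined in \eqref{eq:ev}. In addition to the OGD bound, it has four steps:
\begin{enumerate}
\item construct a norm $V$ with $\|e\| + V(Ae) \leq V(e)$ and $V(e) \leq \kappa\|e\|/\gamma$;
\item deduce that $\sum_t \|e_t\| \leq V(e_1) + \sum_t V(v_t)$;
\item show that the target moves slowly, $\|v_t\| \leq \eta LD$;
\item convert the tracking error into a cost.
\end{enumerate}
We replace these by the equality \eqref{eq:identity} and a geometric series for $\|p_t\|$, the counterpart of the upper bound on $V$. The saving in length is smaller here than it is relative to \cite{HL}, but the auxiliary norm, the tracking bound and the movement bound all disappear. The resulting inequality, Lemma \ref{lem:main}, uses convexity, the optimality condition of a projection, and Young's inequality. These are the three estimates that already appear in the analysis of OGD without dynamics. None of $\kappa$, $\gamma$, $L$ or $D$ enters until that inequality is evaluated.

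\subsection{Comparison of Bounds}
The movement bound is not needed for the theorems of \cite{HL}, but it does carry information. With a retuned step size, the four steps above improve the order of the coefficient of $LD^2\sqrt{T}$ from $\kappa/\gamma$ to $\sqrt{\kappa/\gamma}$. Our identity gives the same improvement once step 3 alone is added.

\begin{prop} \label{prop:tuned}
Let $\eta = \frac{2}{L\sqrt{T(1+2\kappa/\gamma)}}$. Then $\cR_x(T)$ without disturbances, and $\cR_u(T)$ with $x_1^u = x_1$, are at most
\[ 2LD^2\Big(\sqrt{T(1+2\kappa/\gamma)} + \kappa/\gamma\Big). \]
\end{prop}

\section{CONCLUSIONS AND FUTURE WORKS}
\paragraph{Conclusions} Both regret theorems of Hebbar and Langbort follow from the OGD inequality with a costate added to the gradient. The proof does not need to show that the state follows its target, and it needs no separate treatment of the disturbances or of the two benchmarks.

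\paragraph{Future Works} Our identity relies on the learner and the benchmark sharing the matrix $A$. This fails for the affine controllers of \cite{HHAL}, where the feedback gain is learned as well. We leave open whether a costate argument can simplify that analysis.

\begin{thebibliography}{99}
\bibitem{HL} V. Hebbar and C. Langbort, ``Revisiting regret benchmarks in online non-stochastic control,'' 2025. arXiv:2504.16581.
\bibitem{ABHKS} N. Agarwal, B. Bullins, E. Hazan, S. Kakade, and K. Singh, ``Online control with adversarial disturbances,'' in \emph{Proc. ICML}, pp. 111--119, 2019.
\bibitem{Zin} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, pp. 928--935, 2003.
\bibitem{HHAL} V. Hebbar, S. Hutchinson, M. Alizadeh, and C. Langbort, ``Steady-state based approach to online non-stochastic control,'' 2026. arXiv:2604.17686.
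\bibitem{Xu} Y. Xu, ``Online control via counterfactual tracking,'' 2026. arXiv:2607.13029.
\bibitem{AHM} O. Anava, E. Hazan, and S. Mannor, ``Online learning for adversaries with memory: Price of past mistakes,'' in \emph{Advances in Neural Information Processing Systems}, 2015.
\bibitem{KDK} R. Kumar, S. Dean, and R. Kleinberg, ``Online convex optimization with unbounded memory,'' 2022. arXiv:2210.09903.
\bibitem{FS} D. J. Foster and M. Simchowitz, ``Logarithmic regret for adversarial online control,'' in \emph{Proc. ICML}, 2020.
\bibitem{BH} A. E. Bryson and Y.-C. Ho, \emph{Applied Optimal Control}. Hemisphere, 1975.
\bibitem{BT} A. Beck and M. Teboulle, ``Mirror descent and nonlinear projected subgradient methods for convex optimization,'' \emph{Operations Research Letters}, vol. 31, no. 3, pp. 167--175, 2003.
\bibitem{RS} A. Rakhlin and K. Sridharan, ``Online learning with predictable sequences,'' in \emph{Proc. COLT}, 2013.
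\bibitem{JGS} P. Joulani, A. Gy\"orgy, and C. Szepesv\'ari, ``A modular analysis of adaptive (non-)convex optimization: Optimism, composite objectives, and variational bounds,'' in \emph{Proc. ALT}, 2017.
\end{thebibliography}

\appendices

\section{Extensions to input dependent costs} \label{app:input}
An extension to jointly convex costs $f_t(x,u)$ is outlined in \cite{HL}, and the proof of Lemma \ref{lem:main} below covers it too. Let $\cU$ be closed and convex, and let $\cX_u = \{(z,u) \,|\, u \in \cU,\ z = Az + Bu\}$. The pair $\zeta_t = (z_t,u_t) \in \cX_u$ is updated by $\zeta_{t+1} = \Pi_{\cX_u}(\zeta_t - \eta\delta_t)$, where now $\delta_t = (\delta_t^x,\delta_t^u) = \nabla f_t(x_t,u_t)$.

Define the costate from $\delta_t^x$, write \eqref{eq:identity} for $\delta_t^x$, and add $\sum_t (\delta_t^u)^\intercal(u_t - u)$ to both sides. With $\zeta = (z,u)$, the summand on the right becomes
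\[ \delta_t^\intercal(\zeta_{t+1} - \zeta) + (\delta_t^x + p_{t+1},\, \delta_t^u)^\intercal(\zeta_t - \zeta_{t+1}). \]
The rest of that proof, applied to $\zeta_t$, gives
\begin{multline*}
\sum_{t=1}^T \big(f_t(x_t,u_t) - f_t(y_t,u)\big) \leq \frac{\|\zeta_1 - \zeta\|^2}{2\eta} \\
+ \frac{\eta}{2}\sum_{t=1}^T \big(\|\delta_t^x + p_{t+1}\|^2 + \|\delta_t^u\|^2\big) + p_1^\intercal e_1.
\end{multline*}
For bounded gradients and $\eta$ of order $1/\sqrt{T}$, this is $\cO(\sqrt{T})$.

\section{Proofs} \label{app:proofs}
\subsection{The costate inequality} \label{app:lemma}
Fix $u \in \cU$ and its steady state $z = (I-A)^{-1}Bu$. Let $y_{t+1} = Ay_t + Bu + w_t$, with $y_1$ arbitrary. Let $p_t$ be the costate \eqref{eq:costate}, and put
\begin{equation} \label{eq:ev}
e_t \triangleq (x_t - y_t) - (z_t - z), \qquad v_t \triangleq z_t - z_{t+1}.
\end{equation}

\begin{lem} \label{lem:main}
For every $\eta > 0$, Algorithm \ref{alg:main} satisfies
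\begin{multline} \label{eq:main}
\sum_{t=1}^T \big(f_t(x_t) - f_t(y_t)\big) \\
\leq \frac{\|z_1 - z\|^2}{2\eta} + \frac{\eta}{2}\sum_{t=1}^T \|\delta_t + p_{t+1}\|^2 + p_1^\intercal e_1.
\end{multline}
\end{lem}

\begin{proof}
By Line \ref{lin:input},
\[ x_{t+1} - y_{t+1} = A(x_t - y_t) + (I-A)(z_t - z), \]
that is, $Ae_t = e_{t+1} - v_t$. Since $\delta_t = p_t - A^\intercal p_{t+1}$,
\[ \delta_t^\intercal e_t = p_t^\intercal e_t - p_{t+1}^\intercal e_{t+1} + p_{t+1}^\intercal v_t. \]
Now $x_t - y_t = e_t + (z_{t+1} - z) + v_t$ and $p_{T+1} = 0$, so summing over $t$ gives
\begin{multline} \label{eq:identity}
\sum_{t=1}^T \delta_t^\intercal(x_t - y_t) = p_1^\intercal e_1 \\
+ \sum_{t=1}^T \Big[\delta_t^\intercal(z_{t+1} - z) + (\delta_t + p_{t+1})^\intercal v_t\Big].
\end{multline}
By convexity, the left side of \eqref{eq:main} is at most that of \eqref{eq:identity}. As $z \in \cX$, the optimality condition for the projection in Line \ref{lin:proj} gives
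\begin{equation} \label{eq:proj}
\eta\,\delta_t^\intercal(z_{t+1} - z) \leq v_t^\intercal(z_{t+1} - z).
\end{equation}
By \eqref{eq:proj} and Young's inequality $a^\intercal b \leq \frac{\eta}{2}\|a\|^2 + \frac{1}{2\eta}\|b\|^2$, the bracket in \eqref{eq:identity} is at most
\[ \frac{2v_t^\intercal(z_{t+1} - z) + \|v_t\|^2}{2\eta} + \frac{\eta}{2}\|\delta_t + p_{t+1}\|^2. \]
The first numerator equals $\|z_t - z\|^2 - \|z_{t+1} - z\|^2$, whose sum over $t$ is at most $\|z_1 - z\|^2$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:x} and \ref{thm:u}} \label{app:thms}
By Assumptions \ref{ass:stab} and \ref{ass:grad},
\[ \|p_t\| = \Big\|\sum_{k=0}^{T-t} (A^k)^\intercal \delta_{t+k}\Big\| \leq \frac{\kappa LD}{\gamma}. \]
Since $\gamma \leq 1 \leq \kappa$, we also have $\|\delta_t + p_{t+1}\| \leq 2\kappa LD/\gamma$. With $\|z_1 - z\| \leq 2D$, the right side of \eqref{eq:main} is therefore at most
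\[ \frac{2D^2}{\eta} + \frac{\eta\, T(1+4\kappa^2)L^2D^2}{2\gamma^2} + \frac{\kappa LD}{\gamma}\|e_1\|. \]
For the stated $\eta$, each of the first two terms equals $\frac{LD^2}{\gamma}\sqrt{T(1+4\kappa^2)}$.

For Theorem \ref{thm:x}, take any $z \in \cX$ and set $y_1 = z$. Then $y_t = z$ for all $t$, and $\|e_1\| = \|x_1 - z_1\| \leq 2D$.

For Theorem \ref{thm:u}, take any $u \in \cU$ and set $y_t = x_t^u$. Then $\|e_1\| \leq \|x_1 - x_1^u\| + 2D$, which is at most $4D$ in general and equals $2D$ when $x_1^u = x_1$. \hfill $\blacksquare$

\subsection{Proof of Proposition \ref{prop:tuned}}
Inequality \eqref{eq:proj} also holds with $z_t$ in place of $z$, and then reads $\|v_t\|^2 \leq \eta\,\delta_t^\intercal v_t$. Hence $\|v_t\| \leq \eta LD$ and $p_{t+1}^\intercal v_t \leq \eta\kappa L^2D^2/\gamma$. Use this in \eqref{eq:identity} and finish as in Lemma \ref{lem:main}, applying Young's inequality to $\delta_t^\intercal v_t$ only. In both cases $\|e_1\| \leq 2D$, so the regret is at most
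\[ \frac{2D^2}{\eta} + \frac{\eta\, TL^2D^2}{2}\Big(1 + \frac{2\kappa}{\gamma}\Big) + \frac{2\kappa LD^2}{\gamma}. \]
For the stated $\eta$, each of the first two terms equals $LD^2\sqrt{T(1+2\kappa/\gamma)}$. \hfill $\blacksquare$

\end{document}
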